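\documentclass[aps,prl,onecolumn,notitlepage]{revtex4-1}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\id}{\openone}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\mean}[1]{\langle{#1}\rangle}
\renewcommand{\vec}[1]{\mathbf{#1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{An Elementary Converse for Quantum Sequential Hypothesis Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the lower bound of Mart\'inez Vargas \emph{et al.} on the mean number of copies that any sequential strategy needs to tell two quantum states apart. The idea is to run the strategy many times. The total number of copies then concentrates, leaving a test on a fixed number of copies, which is controlled by the inequality $|a+b|^2\le 2|a|^2+2|b|^2$. The only theorem used without proof is the weak law of large numbers; neither R\'enyi divergences nor the data-processing inequality enter. The proof covers collective, adaptive and weak measurements, under both strong and weak error conditions, and gives the $O(1)$ remainder as an explicit constant.
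\end{abstract}

\maketitle

\paragraph{Introduction.}
An experimenter who pays for every sample has good reason to stop as soon as the data are convincing. In sequential analysis the tolerated errors are therefore prescribed, the number $N$ of samples is random, and the cost is its mean. Wald showed that for two classical distributions this cost is governed by their relative entropy~\cite{Wald}. His argument rests on the log-likelihood ratio being a sum of independent increments, one per sample. That structure is lost when the samples are quantum systems, which can be stored, probed weakly, and measured again together with later ones.

Mart\'inez Vargas \emph{et al.}~\cite{MV} showed that the conclusion survives. Any strategy that decides between $\rho$ (hypothesis $H_0$) and $\sigma$ (hypothesis $H_1$), with type I and type II errors at most $\alpha$ and $\beta\ll1$, consumes under $H_0$ a mean number of copies
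\begin{equation}\label{eq:intro}
\mean{N}_0\ge-\frac{(1-\alpha)\log\beta}{D(\rho\|\sigma)}+O(1),
\end{equation}
where $D(\rho\|\sigma)=\tr\rho(\log\rho-\log\sigma)$. A similar bound holds when the errors are constrained conditionally on the verdict. In this paper we prove both statements from first principles.

Two routes to bounds of this kind are known to us. Ref.~\cite{MV} estimates the probability of continuing at each step and adds up the estimates. Each step invokes the strong converse in terms of sandwiched R\'enyi divergences~\cite{MO} or, alternatively, quantum reverse hypercontractivity. A shorter route is the one Ng takes for quantum bandits~\cite[Theorem 5]{Ng}, which adapts to the present problem once the stopping time is truncated. It follows the relative entropy between the two possible states of the whole apparatus. This grows by $D(\rho\|\sigma)$ with each new copy and cannot grow under the instruments. The work there is done by Lindblad's data-processing theorem~\cite{Lindblad}, a result equivalent to strong subadditivity. Our proof needs none of these results. It does not follow the state of the apparatus, and it does not examine the individual steps.

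Each of our two ingredients has been used before. In classical composite testing, Ramdas~\cite{Ramdas} and Degenne and Serr\'e~\cite[Theorem 3.3 and Corollary 3.4]{DS} bound mean stopping times by repeating a test on fresh data. Lemma~\ref{lem} below is a weak converse of quantum Stein's lemma~\cite{HP}, and we prove it by the device of Nussbaum and Szko{\l}a~\cite{NS}, whose use for asymmetric tests is well established~\cite{Nagaoka,LVK}. Bjelakovi\'c and Siegmund-Schultze~\cite{BS} showed that Stein's lemma requires only the law of large numbers. Our contribution is the observation that these two ingredients suffice for the full quantum sequential bound, constant remainder included.

\paragraph{Ultimate quantum limit.}
We use the model of Ref.~\cite{MV}. Write $\rho_0=\rho$ and $\rho_1=\sigma$. At step $\ell=1,2,\dots$ an instrument acts on a new copy together with everything kept from earlier steps. Outcome $x\in\{0,1\}$ means ``stop and accept $H_x$'', and outcome $2$ means ``continue''. Under $H_\nu$, the probability of reaching step $\ell$ and obtaining $x$ is $\tr(E^\ell_x\rho_\nu^{\otimes\ell})$, for operators $E^\ell_x\ge0$ that do not depend on $\nu$. Instruments preserve total probability, so $E^\ell_0+E^\ell_1+E^\ell_2=E^{\ell-1}_2\otimes\id$, with $E^0_2=1$. Summing over the steps gives
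\begin{equation}\label{eq:complete}
\sum_{\ell=1}^{n}(E^\ell_0+E^\ell_1)\otimes\id^{\otimes(n-\ell)}=\id^{\otimes n}-E_2^n\le\id^{\otimes n}.
\end{equation}
Nothing else about the strategy will be used.

Let $N$ be the stopping time and $\hat H_x$ the event that the strategy stops and accepts $H_x$. The \emph{weak} error conditions are
\begin{equation}\label{eq:weak}
P(\hat H_1|\rho)\le\alpha,\qquad P(\hat H_0|\sigma)\le\beta .
\end{equation}
Given priors $\eta_0,\eta_1>0$, the \emph{strong} error conditions are
\begin{equation}\label{eq:strong}
P(H_0|\hat H_0)\ge1-\epsilon_0,\qquad P(H_1|\hat H_1)\ge1-\epsilon_1 .
\end{equation}
If the latter are imposed on every measurement record separately, then \eqref{eq:strong} follows by averaging.

\paragraph{Converse proof.}
A single run has an unpredictable length, but $k$ runs under $H_0$ use about $k\mean{N}_0$ copies and accept $H_0$ at least about $k(1-\alpha)$ times. Under $H_1$, so many acceptances have probability at most about $2^k\beta^{k(1-\alpha)}$. No test on $k\mean{N}_0$ copies can make this probability much smaller than $e^{-k\mean{N}_0D(\rho\|\sigma)}$, and comparing exponents gives \eqref{eq:intro}.

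We now make this precise. Logarithms are natural. We use the weak law of large numbers in its standard form: the average of i.i.d.\ integrable random variables converges in probability to their mean.

\begin{theorem}\label{thm}
Let $\rho$ and $\sigma$ be finite-dimensional states with $0<D(\rho\|\sigma)<\infty$. Every quantum sequential strategy that obeys the weak conditions \eqref{eq:weak}, with $\alpha\ge0$ and $0<\beta\le1$, has
\begin{equation}\label{eq:thmweak}
\mean{N}_0\ge-\frac{(1-\alpha)\log\beta}{D(\rho\|\sigma)}-\frac{\log2}{D(\rho\|\sigma)} .
\end{equation}
Every quantum sequential strategy that obeys the strong conditions \eqref{eq:strong}, with $0<\epsilon_0\le\eta_1$ and $0<\epsilon_1<1$, has
\begin{equation}\label{eq:thmstrong}
\mean{N}_0\ge-\frac{(1-A^{-1})\log\epsilon_0}{D(\rho\|\sigma)}-\frac{\log(2/\eta_1)}{D(\rho\|\sigma)},
\qquad A=\frac{\eta_0}{\eta_1}\frac{1-\epsilon_1}{\epsilon_1}.
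\end{equation}
\end{theorem}

\begin{proof}
Write $D=D(\rho\|\sigma)$ and $m=\mean{N}_0$, and assume \eqref{eq:weak}. We may suppose $m<\infty$. Under $H_0$ the strategy then stops almost surely, and so accepts $H_0$ with probability at least $1-\alpha$.

Fix $\delta>0$, consider $k$ independent runs of the strategy, and put $n=\lceil k(m+\delta)\rceil$. Call the record of their lengths and verdicts \emph{good} if the runs use at most $n$ copies in total and at least $k(1-\alpha-\delta)$ of them accept $H_0$. Under $H_\nu$ the record is good with probability $\tr(T\rho_\nu^{\otimes n})$, where
\begin{equation}
T=\sum_{\text{good records}}E^{\ell_1}_{x_1}\otimes\cdots\otimes E^{\ell_k}_{x_k}\otimes\id^{\otimes(n-\ell_1-\cdots-\ell_k)} .
\end{equation}
This is a test on $n$ copies, that is, $0\le T\le\id$. To see the upper bound, extend the sum to all records of total length at most $n$ and apply \eqref{eq:complete} to each run in turn, starting from the last.

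Under $H_0$, the law of large numbers for the lengths and for the verdicts gives $\tr(T\rho^{\otimes n})\to1$ as $k\to\infty$. Under $H_1$, the runs in a given set $S$ all accept $H_0$ with probability at most $\beta^{|S|}$. There are at most $2^k$ such sets, so
\begin{equation}\label{eq:union}
\tr(T\sigma^{\otimes n})\le2^k\beta^{k(1-\alpha-\delta)} .
\end{equation}
By Lemma~\ref{lem} below, for all large $k$,
\begin{equation}
\tfrac14\le e^{n(D+\delta)}\tr(T\sigma^{\otimes n})\le e^{n(D+\delta)}\,2^k\beta^{k(1-\alpha-\delta)} .
\end{equation}
Take logarithms, divide by $k$, and let $k\to\infty$ and then $\delta\to0$. The result is $0\le mD+\log2+(1-\alpha)\log\beta$, which is \eqref{eq:thmweak}.

By Bayes' rule, the strong conditions give $\eta_1P(\hat H_0|\sigma)\le\epsilon_0P(\hat H_0)\le\epsilon_0$ and $A\,P(\hat H_1|\rho)\le P(\hat H_1|\sigma)\le1$. Thus \eqref{eq:weak} holds with $\alpha=A^{-1}$ and $\beta=\epsilon_0/\eta_1$. Inserting these values in \eqref{eq:thmweak} and using $1-A^{-1}\le1$ yields \eqref{eq:thmstrong}.
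\end{proof}

\begin{lemma}\label{lem}
Let $D=D(\rho\|\sigma)<\infty$ and $\delta>0$. For all large $n$, every operator $0\le T\le\id$ on $n$ copies satisfies
\begin{equation}
\tr[(\id-T)\rho^{\otimes n}]+e^{n(D+\delta)}\tr[T\sigma^{\otimes n}]\ge\tfrac13 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\{u_i\}$ and $\{v_j\}$ be orthonormal eigenbases of $\rho$ and $\sigma$, with eigenvalues $r_i$ and $s_j$. Draw a pair $(i,j)$ with probability $r_i|\langle u_i|v_j\rangle|^2$. The random variable $\log(r_i/s_j)$ is almost surely finite, because $\operatorname{supp}\rho\subseteq\operatorname{supp}\sigma$, and its mean is $\tr\rho\log\rho-\tr\rho\log\sigma=D$.

For strings $\vec i,\vec j$ of length $n$, let $u_{\vec i},v_{\vec j}$ and $r_{\vec i},s_{\vec j}$ be the product eigenvectors and eigenvalues. Put $\lambda=e^{n(D+\delta)}$ and $G=\{(\vec i,\vec j):r_{\vec i}\le\lambda s_{\vec j}\}$. By the law of large numbers, $n$ independent draws land in $G$ with probability at least $2/3$ once $n$ is large. Now write $\langle u_{\vec i}|v_{\vec j}\rangle=\langle u_{\vec i}|(\id-T)|v_{\vec j}\rangle+\langle u_{\vec i}|T|v_{\vec j}\rangle$ and use $|a+b|^2\le2|a|^2+2|b|^2$:
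\begin{align}
\tfrac23\le\sum_{G}r_{\vec i}\,|\langle u_{\vec i}|v_{\vec j}\rangle|^2
&\le2\sum_{G}r_{\vec i}\,|\langle u_{\vec i}|(\id-T)|v_{\vec j}\rangle|^2
+2\lambda\sum_{G}s_{\vec j}\,|\langle u_{\vec i}|T|v_{\vec j}\rangle|^2\nonumber\\
&\le2\tr[(\id-T)^2\rho^{\otimes n}]+2\lambda\tr[T^2\sigma^{\otimes n}] .
\end{align}
In the last step the sums were extended to all pairs. Since $T^2\le T$ and $(\id-T)^2\le\id-T$, the lemma follows.
\end{proof}

This establishes Theorem 1 of Ref.~\cite{MV}, with remainders that do not depend on the strategy or on the error thresholds. The two excluded values of $D$ need no further work. If $D=\infty$, the leading term vanishes and there is nothing to prove. If $D=0$, the same proof shows that $\mean{N}_0=\infty$ whenever $-(1-\alpha)\log\beta>\log2$. Exchanging the hypotheses gives the bounds on $\mean{N}_1$. If only the mean error $\bar\epsilon$ is constrained, take $\alpha=\bar\epsilon/\eta_0$ and $\beta=\bar\epsilon/\eta_1$ to obtain $\mean{N}_0\ge-\log\bar\epsilon/D+O(1)$.

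A fixed-length converse is applied here only to the repeated experiment. The fluctuations of order $\sqrt n$ that affect such converses disappear on dividing by $k$, which is why a weak converse is enough to give a constant remainder.

\paragraph{Attainability and the optimal constant.}
For vanishing errors, block measurements attain the leading term under either hypothesis~\cite{MV}, and adaptive block measurements attain both leading terms at once~\cite{LTT}; see Ref.~\cite{Morelli} for a review.

The term $\log2$ comes from the union bound \eqref{eq:union}, and changing that one line gives the best constant. Let $K$ be the number of runs that accept $H_0$. For $t\ge1$, Markov's inequality applied to $t^K$ under $H_1$ gives
\begin{equation}
\tr(T\sigma^{\otimes n})\le(1-\beta+\beta t)^k\,t^{-k(1-\alpha-\delta)} .
\end{equation}
The rest of the proof then yields $D\mean{N}_0\ge(1-\alpha)\log t-\log(1-\beta+\beta t)$. For $\alpha,\beta>0$ with $\alpha+\beta\le1$ we may take $t=(1-\alpha)(1-\beta)/(\alpha\beta)$, and obtain
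\begin{equation}\label{eq:wald}
D(\rho\|\sigma)\,\mean{N}_0\ge(1-\alpha)\log\frac{1-\alpha}{\beta}+\alpha\log\frac{\alpha}{1-\beta} .
\end{equation}
This is Wald's inequality~\cite{Wald}, with the quantum relative entropy in place of the classical one. For commuting states it is an equality for any sequential probability ratio test that does not overshoot its boundaries, with $\alpha$ and $\beta$ the actual errors of that test~\cite{Wald}. An example is $\rho=\operatorname{diag}(r,1-r)$ and $\sigma=\operatorname{diag}(1-r,r)$ with $\frac12<r<1$, and boundaries at integer multiples of $\log\frac{r}{1-r}$.

\begin{thebibliography}{99}

\bibitem{Wald} A. Wald, \emph{Sequential Analysis} (Wiley, New York, 1947).

\bibitem{MV} E. Mart\'inez Vargas, C. Hirche, G. Sent\'is, M. Skotiniotis, M. Carrizo, R. Mu\~noz-Tapia, and J. Calsamiglia, \emph{Quantum sequential hypothesis testing}, Phys. Rev. Lett. \textbf{126}, 180502 (2021), arXiv:2011.10773.

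\bibitem{MO} M. Mosonyi and T. Ogawa, \emph{Quantum hypothesis testing and the operational interpretation of the quantum R\'enyi relative entropies}, Commun. Math. Phys. \textbf{334}, 1617 (2015).

\bibitem{Ng} S. H. Ng, \emph{The single-copy quantum bandit is classical: An exact spectral collapse}, arXiv:2609.40339 (2026).

\bibitem{Lindblad} G. Lindblad, \emph{Completely positive maps and entropy inequalities}, Commun. Math. Phys. \textbf{40}, 147 (1975).

\bibitem{Ramdas} A. Ramdas, \emph{A complete characterization of sequential testability and change detectability in i.i.d.\ models}, arXiv:2609.05752 (2026); Proposition 3.24 of the second version, as described in Ref.~\cite{DS}.

\bibitem{DS} R. Degenne and G. Serr\'e, \emph{The optimal rates of sequential testing and bandit identification}, arXiv:2612.05673 (2026).

\bibitem{HP} F. Hiai and D. Petz, \emph{The proper formula for relative entropy and its asymptotics in quantum probability}, Commun. Math. Phys. \textbf{143}, 99 (1991).

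\bibitem{NS} M. Nussbaum and A. Szko{\l}a, \emph{The Chernoff lower bound for symmetric quantum hypothesis testing}, Ann. Statist. \textbf{37}, 1040 (2009).

\bibitem{Nagaoka} H. Nagaoka, \emph{The converse part of the theorem for quantum Hoeffding bound}, arXiv:quant-ph/0611289 (2006).

\bibitem{LVK} J. Lizarribar-Carrillo, G. Vazquez-Vilar, and T. Koch, \emph{A converse bound via the Nussbaum--Szko{\l}a mapping for quantum hypothesis testing}, arXiv:2601.13970 (2026).

\bibitem{BS} I. Bjelakovi\'c and R. Siegmund-Schultze, \emph{Quantum Stein's lemma revisited, inequalities for quantum entropies, and a concavity theorem of Lieb}, arXiv:quant-ph/0307170.

\bibitem{LTT} Y. Li, V. Y. F. Tan, and M. Tomamichel, \emph{Optimal adaptive strategies for sequential quantum hypothesis testing}, Commun. Math. Phys. \textbf{392}, 993 (2022).

\bibitem{Morelli} S. Morelli, R. Ravell Rodr\'iguez, J. Calsamiglia, R. Mu\~noz-Tapia, G. Sent\'is, and M. Skotiniotis, \emph{Quantum sequential parameter testing}, arXiv:2608.01248 (2026), Sec.~II.C.

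\end{thebibliography}

\end{document}
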